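# Samples versus Coin Tosses in Quantum Algorithms for Estimating the Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canetti, Even and Goldreich gave lower bounds on the number of samples and the number of coin tosses needed to estimate the average of a function $f:\{0,1\}^n\to[0,1]$. Classically, both costs can be nearly minimized at once. We show that this is impossible for quantum samplers, in which a coin toss is a Hadamard gate and classical reversible computation is free.

Let the precision be $\epsilon\le\frac18$, let the error probability be $\delta\le\frac13$, and assume $2^n\ge 4\epsilon^{-2}\log\frac1\delta$. For every $q\ge C\log\frac1{\epsilon\delta}$, where $C$ is an absolute constant, the optimal number of samples for a non-uniform quantum sampler with $n+q$ coins is

$$\Theta\left(\frac{\log^2(1/\delta)}{\epsilon^2 q}+\frac{\log(1/\delta)}{\epsilon}\right).$$

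We also prove that the classical lower bound on the number of coins remains valid, with the same additive constant, for quantum samplers that make fewer than $(\frac12-\epsilon)2^n$ samples.

**Key words:** Sampling, Randomness, Quantum query complexity, Hadamard gates, Lower bounds.

## 1 Introduction

Suppose that a function $f:\{0,1\}^n\to[0,1]$ is available through an oracle, and that we want to know its average. An $(\epsilon,\delta)$-**sampler** is an algorithm whose answer, for every $f$, is within $\epsilon$ of the average except with probability $\delta$. It is charged for its $t$ oracle calls, called **samples**, and for its $r$ **coin tosses**.

Canetti, Even and Goldreich [CEG] proved that, for small $\epsilon$ and $\delta$ and for $t$ small compared with the domain,

$$t=\Omega\left(\frac1{\epsilon^2}\log\frac1\delta\right)\tag{1}$$

and

$$r-n+\log t+O(1)\ \ge\ \log\frac1\delta .\tag{2}$$

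They also proved that the two costs hardly interact. Any sampler can be made to toss only $n+O(\log\frac1\delta+\log\log\frac1\epsilon)$ coins, with no additional samples, at the price of doubling $\epsilon$ and $\delta$. See [G] for a survey of the classical theory, and [RT] for sharper bounds on samplers that output the average of their sample values.

A quantum algorithm can beat (1), since amplitude estimation [BHMT] needs only $O(\frac1\epsilon\log\frac1\delta)$ samples. We ask what this saving costs in coins. The question has a natural meaning because classical reversible gates and the Hadamard gate together are universal for quantum computation [S1], and a Hadamard gate on a fresh qubit is a fair coin toss. We therefore count every Hadamard gate as a coin toss. The new power of a quantum sampler is that it may toss a coin again, and so make different runs interfere.

**Lower bounds.** Although (1) fails for quantum samplers, the *product* of (1) and (2) remains true. For $\epsilon\le\frac18$, $\delta\le\frac13$, $2^n\ge2\epsilon^{-2}\log\frac1\delta$ and $t\le 2^n/4$, we prove

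$$t\cdot(r-n+\log t+3)=\Omega\left(\frac1{\epsilon^2}\log^2\frac1\delta\right).\tag{3}$$

We also prove (2) itself for quantum samplers in this range. Bound (3) has two consequences under the same assumptions.

- With the classical budget of $n+O(\log\frac1{\epsilon\delta})$ coins, and with $\delta\le\epsilon$, a quantum sampler obeys the classical bound (1).
- For constant $\delta$ and $\epsilon\to0$, a sampler with $O(1/\epsilon)$ samples needs $n+\Omega(1/\epsilon)$ coins. Thus the coin reduction of [CEG] has no quantum counterpart.

Both bounds apply to non-uniform samplers that need only be correct on Boolean functions. The two consequences hold even if a coin toss may be an arbitrary one-qubit gate.

**Tightness of the bounds.** For every $1\le L\le1/\epsilon$, we show that there is a non-uniform quantum sampler with $O(\frac1{L\epsilon^2}\log\frac1\delta)$ samples and $n+O(L\log\frac1\delta+\log\log\frac1\epsilon)$ coins. With (3), this gives the trade-off stated in the abstract. At $L=1/\epsilon$ the sampler makes the optimal number of samples and, beyond its first $n$ coins, tosses a constant number of coins per sample. Standard amplitude estimation uses $2n$ Hadamard gates in every iteration.

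**Earlier work.** The closest work is that of Shi [S2], who proposed basis-changing gates as the quantum analogue of coin tosses. He proved that searching among $N$ items with $t$ queries and $k$ *layers* of such gates requires $tk=\Omega(N)$; see also Shepherd [Sh]. For estimating the average, no bound like (3) can hold for layers. Indeed, Oshio, Wada and Yamamoto [OWY] achieve $O(\frac1\epsilon\log\frac1\epsilon)$ queries in depth $O(\log\frac1\epsilon)$. Our proof must therefore count individual gates.

Other known trade-offs for amplitude estimation limit the number of queries between measurements [AGK, EK], whereas our samplers may stay coherent throughout. The bound $t=\Omega(\frac1\epsilon\log\frac1\delta)$, which our proof yields in passing, is known (see [NW] for constant $\delta$, and [H]). For search, Arunachalam and de Wolf [AW] reduced the number of gates per query to nearly a constant. The sources of our techniques are given where they are used.

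## 2 The setting

Logarithms are to base 2, except for $\ln$. Throughout, $0<\epsilon,\delta<\frac12$, and we write

$$N=2^n,\qquad \ell=\log\frac1\delta .$$

The average of a function $f$ over its domain is denoted $\bar v_f$.

A **quantum sampler** starts with any number of qubits in the state $|0\cdots0\rangle$, and applies a fixed sequence of steps of three kinds.

- A **classical step** is any permutation of the computational basis that does not depend on $f$.
- A **coin toss** applies $H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to one qubit.
- A **sample** applies $|x,y\rangle\mapsto|x,\,y\oplus\lfloor2^bf(x)\rfloor\rangle$ to two registers. The number of digits $b\ge0$ is chosen by the sampler.

At the end all qubits are measured, and the estimate $S^f$ is a function of the outcome. We call $S$ a **quantum $(\epsilon,\delta)$-sampler** if

$$\mathrm{Prob}\left(|S^f-\bar v_f|>\epsilon\right)\le\delta$$

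for every $f:\{0,1\}^n\to[0,1]$. If this is required only for $f:\{0,1\}^n\to\{0,1\}$, we speak of a sampler **for Boolean functions**.

We let $t$ be the number of samples and $r$ the number of coin tosses. Clearly $t\ge1$. The **surplus** of the sampler is

$$s=r-n+\log t+3 .$$

A classical sampler for Boolean functions, adaptive or not, is a quantum sampler with the same worst-case costs. Also, a bit can be measured in mid-run at no cost, by copying it to a fresh qubit.

For the bound on the number of samples we allow a wider class. In a sampler **with arbitrary coins**, a coin toss may be any one-qubit unitary, and a classical step may also multiply each basis state by a phase.

## 3 A lower bound on the number of samples, given the coins

This section shows that the number of samples can fall below the classical bound only in proportion to the surplus.

**Theorem 1** *Let $\epsilon\le\frac18$, $\delta\le\frac13$ and $N\ge2\ell/\epsilon^2$. Let $S$ be a quantum $(\epsilon,\delta)$-sampler for Boolean functions, possibly with arbitrary coins, that makes $t\le N/4$ samples and has surplus $s$. Then, for an absolute constant $c>0$,*

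$$t\cdot\max\{s,\ell\}\ \ge\ c\,\frac{\ell^2}{\epsilon^2}\qquad\text{and}\qquad t\ \ge\ c\,\frac{\ell}{\epsilon}.$$

**Corollary 1** *Let $\epsilon\le\frac18$, $\delta\le\frac13$, $N\ge4\ell/\epsilon^2$ and $q\ge\log\frac1{\epsilon\delta}$. A quantum $(\epsilon,\delta)$-sampler for Boolean functions that tosses at most $n+q$ coins, possibly arbitrary ones, makes*

$$\Omega\left(\frac{\ell^2}{\epsilon^2q}+\frac\ell\epsilon\right)$$

*samples.*

**Remark:** For Hadamard coins, Theorem 2 below gives $s\ge\ell$. The first inequality of Theorem 1 then becomes (3).

**Proof of Corollary 1:** Since $q\ge\ell$, there is nothing to prove if $t\ge\ell/\epsilon^2$. Otherwise $t\le N/4$ and $\log t\le2q$. As $q\ge3$, we get $\max\{s,\ell\}\le4q$. Now apply Theorem 1. $\square$

The proof of the theorem uses the polynomial method [BBCMW]. Besides the degree of the acceptance probability, we control its size at *complex* arguments, and this is where the coins enter. Bounds on the size of a polynomial are used to sharpen degree bounds, in other settings, in [BEK] and [STT].

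We need two standard facts. Let $Q$ be a polynomial with $|Q|\le1$ on $[-1,1]$.

**Fact A.** *If $Q$ has degree at most $d$, then for every complex $u$,*

$$|Q(u)|\le\left(|u|+\sqrt{1+|u|^2}\right)^d\le \mathrm e^{d|u|}.$$

This follows from Bernstein's lemma [R], which states that $|Q(u)|\le\max_\pm|u\pm\sqrt{u^2-1}|^d$.

**Fact B.** *If $B\ge0$ and $|Q|\le\mathrm e^B$ on the closed unit disc, then $|Q(u)|\le\mathrm e^{2B|u|}$ on that disc.*

This is a case of the two-constants theorem. On the upper half-disc, the function $\omega(u)=\frac2\pi\arg\frac{1+u}{1-u}$ is harmonic and non-negative. It equals 0 on the diameter and 1 on the arc. The maximum principle for the subharmonic function $\ln|Q|$ gives $\ln|Q|\le B\omega$. Moreover,

$$\omega(u)=\frac2\pi\arctan\frac{2\,\mathrm{Im}\,u}{1-|u|^2}\le\frac4\pi\arctan|u|\le2|u| .$$

The lower half-disc is symmetric.

**Proof of Theorem 1:** Put $\sigma=\max\{s,\ell\}$. We first fix half of the function so that all but the last $\sigma$ coins are wasted. The other half is then chosen at random with bias $p$, and we study the acceptance probability $P(p)$. Steps 2 and 3 show that $P$ grows slowly around $p=\frac12$ in the complex plane. Step 4 shows that a correct sampler forces it to grow quickly.

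*Step 1: Wasting the first coins.* Let $r_0=\lfloor n-\log t-1\rfloor\geq 1$. Call the part of $S$ that precedes toss number $r_0+1$ the *prefix*. If $r\le r_0$, the prefix is all of $S$.

Run the prefix on the zero function. A toss at most doubles the number of basis states in the support of the state, and the other steps do not change this number. So each sample of the prefix acts on at most $2^{r_0}$ basis states. All the points queried by these basis states therefore lie in a set $D$ of size at most $2^{r_0}t\le N/2$. Enlarge $D$ to size exactly $N/2$.

By induction on the steps, the prefix produces the same unit vector $\psi$ for every $f$ that vanishes on $D$. From now on we consider only such $f$, and let $g$ be the restriction of $f$ to the other $N/2$ points. Thus $\bar v_f=\bar v_g/2$.

The rest of $S$ is a unitary $U_g$ with at most $t$ samples and $h=\max\{0,r-r_0\}\le\sigma$ tosses. Let $\Pi$ project onto the outcomes whose estimate is at least $\frac14$. For $p\in[0,1]$, let $\mathrm E_p$ denote expectation when the values of $g$ are independent bits of mean $p$. Define

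$$P(p)=\mathrm E_p\,\langle\psi|U_g^{-1}\,\Pi\,U_g|\psi\rangle\ \in[0,1].$$

*Step 2: A bound at complex biases.* We claim that $P$ is a polynomial of degree at most $2t$, and that for every complex $p$,

$$|P(p)|\le2^h\left(|p|+|1-p|\right)^{2t}.\tag{4}$$

Every one-qubit unitary has the form $\alpha A+\alpha'A'$, where $A$ is a diagonal unitary, $A'$ is an anti-diagonal unitary, $\alpha,\alpha'\ge0$ and $\alpha^2+\alpha'^2=1$. In particular $\alpha+\alpha'\le\sqrt2$. Expanding all $h$ tosses in this way gives

$$U_g=\sum_{a\in\{0,1\}^h}\gamma_aV_{a,g},\qquad\gamma_a\ge0,\qquad\sum_a\gamma_a\le2^{h/2}.$$

Here each $V_{a,g}$ is a circuit with at most $t$ samples, all of whose steps permute the basis up to phases. Hence $P=\sum_{a,a'}\gamma_a\gamma_{a'}P_{a,a'}$, where

$$P_{a,a'}(p)=\mathrm E_p\,\langle\psi|V_{a,g}^{-1}\,\Pi\,V_{a',g}|\psi\rangle .$$

It suffices to prove the claim for each $P_{a,a'}$, without the factor $2^h$.

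Fix $a$ and $a'$. The operator $V_{a,g}^{-1}\Pi V_{a',g}$ sends a basis state $|z\rangle$ to $\chi_g(z)|\pi_g(z)\rangle$, where $\pi_g$ is a permutation and $|\chi_g(z)|\le1$. Put

$$F_z(g)=\overline{\psi_{\pi_g(z)}}\;\chi_g(z)\,\psi_z .$$

Then $P_{a,a'}(p)=\sum_z\mathrm E_pF_z(g)$. Since $\pi_g$ is a permutation, the Cauchy–Schwarz inequality gives

$$\sum_z|F_z(g)|\le1\qquad\text{for every }g.\tag{5}$$

For fixed $z$, we can compute $F_z(g)$ by following a single basis state forward through $V_{a',g}$ and backward through $V_{a,g}$. So $F_z$ has a classical decision tree of depth at most $2t$. As $2t\le N/2$, we may assume that every path reads exactly $2t$ distinct values of $g$. Let $w(\lambda)$ be the number of ones read on the way to the leaf $\lambda$, and let $F_z(\lambda)$ be the value at that leaf. Then

$$P_{a,a'}(p)=\sum_z\sum_\lambda F_z(\lambda)\,p^{w(\lambda)}(1-p)^{2t-w(\lambda)},$$

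which is a polynomial of degree at most $2t$.

For complex $p$, set $\rho=|p|+|1-p|$ and $p^*=|p|/\rho\in[0,1]$. Then $|p|=\rho p^*$ and $|1-p|=\rho(1-p^*)$. Taking absolute values term by term and using (5),

$$|P_{a,a'}(p)|\le\rho^{2t}\,\mathrm E_{p^*}\sum_z|F_z(g)|\le\rho^{2t}.$$

This proves (4).

*Step 3: $P$ grows slowly.* Let $M(R)$ be the maximum of $|P(p)|$ over the disc $|p-\frac12|\le R$. Applying Fact A to $P(\frac{1+u}2)$ gives

$$\ln M(R)\le4tR .\tag{6}$$

We show that also, for every $R>0$,

$$\ln M(R)\le16\,tR\,R_1,\qquad\text{where }R_1=\max\left\{R,\sqrt{\sigma/t}\right\}.\tag{7}$$

If $R_1\ge\frac14$, this follows from (6). Suppose that $R_1<\frac14$. For $p=x+iy$ with $\frac14\le x\le\frac34$, we have

$$|p|+|1-p|\le1+\frac{y^2}{2x}+\frac{y^2}{2(1-x)}\le1+3y^2 .$$

So (4) gives $\ln M(R_1)\le\sigma+6tR_1^2\le7tR_1^2$. Now apply Fact B to $P(\frac12+R_1u)$. This yields $\ln M(R)\le14tR_1^2\cdot R/R_1$, and (7) follows.

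*Step 4: $P$ grows quickly.* Put $\delta'=\frac65\delta\le\frac25$ and $G(u)=P(\frac12+\epsilon u)$. By Hoeffding's inequality, each of the events $\bar v_g\ge p+\epsilon$ and $\bar v_g\le p-\epsilon$ has probability at most $\mathrm e^{-N\epsilon^2}\le\mathrm e^{-2\ell}\le\delta/5$.

If $\bar v_g<\frac12-2\epsilon$, then any estimate of at least $\frac14$ is wrong. If $\bar v_g>\frac12+2\epsilon$, then any estimate below $\frac14$ is wrong. Since $\epsilon\le\frac18$, every $u\in[-4,3]$ corresponds to a bias in $[0,1]$. We conclude that

$$|G|\le\delta'\ \text{ on }[-4,-3],\qquad G(3)\ge1-\delta'.$$

Let $M=M(216\epsilon)$, and let $d\ge1$ be the largest integer with $27^{d-1}\delta'\le\frac25$. Let $G_d$ consist of the terms of $G$ of degree less than $d$. By Cauchy's estimate, the coefficient of $u^j$ in $G$ has modulus at most $M/216^j$. Therefore

$$|G(u)-G_d(u)|\le\eta:=2M\cdot54^{-d}\qquad\text{for }|u|\le4 .$$

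The map $u\mapsto2u+7$ takes $[-4,-3]$ to $[-1,1]$ and takes 3 to 13. As $13+\sqrt{170}<27$, Fact A gives

$$1-\delta'-\eta\le|G_d(3)|\le27^{d-1}(\delta'+\eta).$$

By the choice of $d$, this implies $\frac15\le2\cdot27^{d-1}\eta=\frac4{27}M2^{-d}$. Hence $M\ge2^d$. The maximality of $d$ gives $27^d>\frac1{3\delta}$, and so $81^d>\frac1\delta$. Consequently,

$$\ln M(216\epsilon)\ge\frac{\ell\ln2}{\log81}\ge\frac\ell{10}.\tag{8}$$

Finally, take $R=216\epsilon$. Comparing (8) with (6) gives $t\ge\ell/(40R)$. Comparing (8) with (7) gives

$$t\ge\frac{\ell}{160R^2}\qquad\text{or}\qquad\sigma t\ge\frac{\ell^2}{(160R)^2}.$$

Since $\sigma\ge\ell$, the second inequality holds in both cases. $\square$

## 4 A lower bound on the number of quantum coin tosses

We next prove the coin bound of [CEG] for quantum samplers. The classical argument selects a $2\delta$ fraction of the runs and fixes the function on the points that they sample, so that all of these runs err. That argument does not apply here, because other runs may cancel the amplitudes of the selected ones. We use instead the fact that all probabilities are integer multiples of $2^{-r}$.

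**Theorem 2** *Let $\epsilon<\frac12$ and $\delta<\frac12$. Let $S$ be a quantum $(\epsilon,\delta)$-sampler for Boolean functions that tosses $r$ Hadamard coins and makes $t<(\frac12-\epsilon)N$ samples. Then*

$$r\ \ge\ n-\log t+\log\frac1\delta+\log(1-2\epsilon)-2 .\tag{9}$$

**Remarks:**

- Inequality (9) is the one in Theorem 2 of [CEG], including the constant. Our range for $t$ is smaller than theirs by the factor $1-2\epsilon$. Some such restriction is needed, since $\lceil(1-2\epsilon)N\rceil$ fixed samples give an estimate that never errs.
- For $\epsilon\le\frac18$ and $t\le N/4$, the theorem applies and gives $s\ge\ell$.
- We do not claim this theorem for arbitrary coins.

**Proof.** For Boolean $f$, let

$$A(f)=2^r\cdot\mathrm{Prob}(S^f\le\epsilon).$$

Permutation matrices and $\sqrt2H$ have integer entries. So every final amplitude is an integer times $2^{-r/2}$, and $A(f)$ is a non-negative integer. Every entry of a sample gate is an affine function of one value of $f$. So, as in [BBCMW], $A$ is a polynomial of degree at most $2t$ in the values of $f$.

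Let $K=\lfloor\delta2^r\rfloor$, and consider

$$Q(f)=\prod_{j=0}^{K}\bigl(A(f)-j\bigr).$$

If $\bar v_f>2\epsilon$, then an estimate of at most $\epsilon$ is wrong. In that case $A(f)\in\{0,\dots,K\}$, and so $Q(f)=0$. On the zero function, $A\ge(1-\delta)2^r>K$, and so $Q\ne0$.

Write $Q$ as a multilinear polynomial in the variables $1-f(x)$. It is not the zero polynomial, and its degree is at most $2t(K+1)$. Choose a monomial of least degree with a non-zero coefficient, and let $D$ be the set of points whose variables occur in it.

Let $f$ be 0 on $D$ and 1 elsewhere. All the other monomials of $Q$ vanish at $f$, so $Q(f)\ne0$. It follows that $1-|D|/N=\bar v_f\le2\epsilon$, and therefore

$$2t(K+1)\ge|D|\ge(1-2\epsilon)N .$$

The assumption on $t$ now forces $K\ge1$. Then $K+1\le2K\le2\delta2^r$, which gives $4t\delta2^r\ge(1-2\epsilon)N$. Taking logarithms yields (9). $\square$

## 5 On the existence of coin-efficient quantum samplers

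We now show that Corollary 1 is tight once $q$ is a large enough multiple of $\log\frac1{\epsilon\delta}$. Like the samplers in Section 5 of [CEG], ours are non-uniform: the last step of the proof selects their tables by a probabilistic argument.

**Theorem 3** *Let $n\geq1$, $\epsilon\le\frac18$, $\delta\le\frac13$ and $1\le L\le1/\epsilon$. There exist:*

(a). *A quantum $(\epsilon,\delta)$-sampler for Boolean functions that makes $O(\frac{\ell}{L\epsilon^2})$ samples and tosses $n+O(L\ell)$ Hadamard coins.*

(b). *A quantum $(\epsilon,\delta)$-sampler for functions into $[0,1]$ that makes $O(\frac{\ell}{L\epsilon^2})$ samples and tosses $n+O(L\ell+\log\log\frac1\epsilon)$ Hadamard coins.*

The main task is to perform Grover iterations with a constant number of coins each. We replace the reflection about the uniform state by a single step of a quantum walk on an expander. The analysis uses the transducer method of Belovs, Jeffery and Yolcu [BJY], with an electric flow as in [B]. Related transducers appear in [ARZ] and [CAG]. We give the whole argument, since we need to count the Hadamard gates.

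**Lemma 1** *Let $m\ge2$ be even and let $T\ge1$. There is a circuit with $m+O(T)$ coin tosses and $O(T)$ samples of a function $g:\{0,1\}^m\to\{0,1\}$ that has the following property. If $\bar v_g=\sin^2\theta$ with $0\le\theta\le\frac\pi2$, then the probability that it outputs 1 is within $10^{-3}$ of $\sin^2((2T+1)\theta)$.*

**Proof.** Let $V=\{0,1\}^m$. For a vector $a\in\mathbf R^V$ with average $\mu$, define $(Wa)(v)=2\mu-a(v)$ and $(Z_ga)(v)=(-1)^{g(v)}a(v)$. Let $a_0$ be the uniform unit vector, and let $a_{j+1}=WZ_ga_j$. By the usual analysis of Grover's iteration [BHMT], measuring $a_T$ gives a point of $g^{-1}(1)$ with probability $\sin^2((2T+1)\theta)$.

*The walk.* The Margulis–Gabber–Galil graph on $(\mathbf Z/2^{m/2})^2$ is generated by four permutations and their inverses, and its second eigenvalue is at most $5\sqrt2$ [HLW, Theorem 8.2]. Identify its vertex set with $V$, and add seven copies of the identity permutation. We obtain permutations $\pi_1,\dots,\pi_{15}$ of $V$ and an involution $i\mapsto i'$ with $\pi_{i'}=\pi_i^{-1}$. The Laplacian

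$$(\Lambda\phi)(v)=\sum_{i=1}^{15}\bigl(\phi(v)-\phi(\pi_iv)\bigr)$$

is symmetric, and on vectors of average zero its eigenvalues are at least $8-5\sqrt2>\frac12$.

Give each $v$ sixteen *ports*, numbered $0,\dots,15$. Write a vector on $V\times\{0,\dots,15\}$ as $a\oplus y$, where $a$ is the part on port 0. Let $B$ be the orthogonal map that does the following:

1. At each $v$, it reflects the sixteen entries about their average.
2. It exchanges the entries at $(v,i)$ and $(\pi_iv,i')$, for all $v$ and all $i\ge1$.

We claim that for every $a$ there is a $y$ such that

$$B(a\oplus y)=Wa\oplus y\qquad\text{and}\qquad\|y\|^2\le15\|a\|^2.\tag{10}$$

Let $\mu$ be the average of $a$. Solve $\Lambda\phi=a-\mu$ with $\phi$ of average zero, and put

$$J(v,i)=\phi(v)-\phi(\pi_iv),\qquad y(v,i)=\mu-J(v,i).$$

Since $\sum_iJ(v,i)=a(v)-\mu$, the sixteen entries at every $v$ have average exactly $\mu$. The reflection therefore puts $2\mu-a(v)$ on port 0 and $\mu+J(v,i)$ on port $i$. Since $J(\pi_iv,i')=-J(v,i)$, the exchange restores $y$.

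For the norm, note that $J$ sums to zero and that $\|J\|^2=2\langle\phi,\Lambda\phi\rangle\le4\|a-\mu\|^2$. Thus $\|y\|^2=15|V|\mu^2+\|J\|^2\le15\|a\|^2$, which proves (10).

*The circuit.* Let $K$ be the least power of two with $16\sqrt{T/K}\le10^{-3}$, so that $K=O(T)$. Add a *position* register, holding an integer $j$ modulo a power of two that is at least $2K+T$. A *round* $\Gamma$ consists of two operations:

1. At the positions $0\le j<T$, apply $Z_g$ to port 0 and then apply $B$.
2. Move everything on port 0 from position $j$ to position $j+1$, for all $j$.

The circuit prepares the first of the two unit vectors

$$\xi=\frac1{\sqrt K}\sum_{j=-K}^{-1}(a_0\oplus0)|j\rangle,\qquad\xi'=\frac1{\sqrt K}\sum_{j=T}^{T+K-1}(a_T\oplus0)|j\rangle .$$

It then applies $K$ rounds, measures $v$, and outputs $g(v)$.

For the analysis, let $y_j$ be the vector that (10) provides for $Z_ga_j$, and put

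$$\zeta=\sum_{j=0}^{T-1}(a_j\oplus y_j)|j\rangle .$$

Then $\|\zeta\|^2\le16T$. By (10), one round maps $(a_0\oplus0)|{-1}\rangle+\zeta$ to $\zeta+(a_T\oplus0)|T\rangle$. At all other positions a round only advances port 0. Hence

$$\Gamma^K\left(\xi+K^{-1/2}\zeta\right)=\xi'+K^{-1/2}\zeta .$$

Since $\Gamma$ is orthogonal, $\|\Gamma^K\xi-\xi'\|\le2\|\zeta\|/\sqrt K\le8\sqrt{T/K}$. The probabilities of any event in the states $\Gamma^K\xi$ and $\xi'$ differ by at most twice this distance, that is, by at most $10^{-3}$.

*The costs.* Preparing $\xi$ takes $m+\log K$ tosses. One more toss prepares a qubit in the state $(|0\rangle-|1\rangle)/\sqrt2$. A conditional sign change is then a classical step, namely a conditional flip of this qubit.

The conditional application of $Z_g$ takes two samples, one to compute $g(v)$ and one to erase it. To perform the conditional reflection, toss the four port qubits, change the sign if the port is non-zero and $0\le j<T$, and toss the four qubits again. At the other positions the two groups of tosses cancel. Everything else is classical. So a round costs eight tosses and two samples. $\square$

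**Proof of Theorem 3:** In part (a) take $b=0$. In part (b) take $b=\lceil\log\frac2\epsilon\rceil$, and replace $f$ by $2^{-b}\lfloor2^bf\rfloor$, which moves the average by at most $\epsilon/2$. It remains to estimate $\mu=\bar v_f$ to within $\epsilon/2$, for at most $2^{(b+1)N}$ functions $f$.

In the first two steps we let the sampler use classical random choices free of charge. The third step pays for them.

Let $k$ be the largest odd integer that is at most $(L\epsilon)^{-2}$. Then $k\ge\frac13(L\epsilon)^{-2}$. Put $w_0=1/(10\sqrt k)$.

*Step 1: A single trial.* Suppose that $\mu$ lies in a known interval $I\subseteq[0,1]$ of length $w\le w_0$. Let $\nu$ be the midpoint of $I$, and let $\Delta=\mu-\nu$. We describe a trial that indicates the sign of $\Delta$ when $|\Delta|\ge w/4$.

Choose $x\in\{0,1\}^n$ and $\alpha\in[-1,1]$ uniformly. The indicator of the event $\alpha<f(x)-\nu$ is a bit of mean $(1+\Delta)/2$. The majority of $k$ independent such bits has mean $(1+\beta(\Delta))/2$, where $\beta$ is an odd function with

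$$\beta'(\Delta)=\kappa\,(1-\Delta^2)^{(k-1)/2},\qquad\kappa=\frac{k}{2^{k-1}}\binom{k-1}{(k-1)/2}\in\left[\tfrac12\sqrt k,\ \sqrt k\right].$$

For $0\le\Delta\le1/\sqrt k$, Bernoulli's inequality gives $(1-\Delta^2)^{(k-1)/2}\ge\frac12$. Hence, in this range,

$$\tfrac14\sqrt k\,\Delta\le\beta(\Delta)\le\sqrt k\,\Delta .\tag{11}$$

Let $\tau=2T+1$ be the largest integer that is congruent to 1 modulo 4 and is at most $1/(w\sqrt k)$. Since $1/(w\sqrt k)\ge10$, we have $T\ge4$ and $\frac12\le\tau w\sqrt k\le1$. Let $m$ be the least even integer with $2^m\ge10^3(64\tau)^2$.

For every $v\in\{0,1\}^m$, choose $k$ fresh pairs $(x,\alpha)$, and let $g(v)$ be the resulting majority. The trial runs the circuit of Lemma 1 on $g$. The table of pairs is built into the classical steps, so a sample of $g$ costs $2k$ samples of $f$, including erasure, and no tosses. Since $m=O(\log\tau)$, a trial costs $O(k\tau)$ samples and $O(\tau)$ tosses.

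Suppose that $w/4\le\Delta\le w/2$. By (11), $\frac1{32\tau}\le\beta(\Delta)\le\frac1{2\tau}$. The quantity $\hat\beta=2\bar v_g-1$ has mean $\beta(\Delta)$ and variance at most $2^{-m}$. By Chebyshev's inequality,

$$\frac1{64\tau}\le\hat\beta\le\frac1\tau$$

except with probability $10^{-3}$. When this holds, $\tau\arcsin\hat\beta\in[\frac1{64},\frac\pi2]$. The angle in Lemma 1 is $\theta=\frac\pi4+\frac12\arcsin\hat\beta$. As $\tau\equiv1\pmod4$,

$$\sin^2(\tau\theta)=\frac{1+\sin(\tau\arcsin\hat\beta)}2\ge\frac12+\frac1{130}.$$

So the trial outputs 1 with probability at least $\frac12+\frac1{130}-2\cdot10^{-3}\ge\frac12+\frac1{200}$. Symmetrically, if $-w/2\le\Delta\le-w/4$, it outputs 0 with at least this probability.

*Step 2: Narrowing the interval.* First average $f$ over $O(k\ell)$ independent random points. By Hoeffding's inequality, this gives an interval $I\subseteq[0,1]$ of length $w_0$ that contains $\mu$, except with probability $\delta/8$.

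While the length $w$ of $I$ exceeds $\epsilon$, perform a *stage*. A stage takes the majority of several independent trials. It discards the lowest quarter of $I$ if the majority is 1, and the highest quarter otherwise. If $|\Delta|<w/4$, either choice keeps $\mu$ in $I$. When $w\le\epsilon$, output the midpoint of $I$.

The number of stages is known in advance. Number them $j=1,2,\dots$, starting from the last. In stage $j$ use $O(\ell+j)$ trials, so that the probability of losing $\mu$ there is at most $2^{-j}\delta/8$. The total error probability is then at most $\delta/4$.

In stage $j$ we have $w>\epsilon(4/3)^{j-1}$, and so $\tau\le1/(w\sqrt k)=O(L(3/4)^j)$. The total number of tosses is

$$O\Bigl(\sum_{j\ge1}L\,(3/4)^j(\ell+j)\Bigr)=O(L\ell).$$

The total number of samples is $O(k\ell+kL\ell)=O(\frac{\ell}{L\epsilon^2})$.

Each trial uses fresh qubits. Earlier outcomes affect it only through $\nu$, which enters only classical steps. Thus each value $\rho$ of the free random choices defines a quantum sampler $S_\rho$ in the sense of Section 2. These samplers all have the same sequence of tosses and samples, and differ only in their classical steps.

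*Step 3: Paying for the random choices.* We use Newman's argument [N], as in Theorem 3 of [CEG]. Let $X_f(\rho)\in[0,1]$ be the error probability of $S_\rho$ on $f$. Its expectation over $\rho$ is at most $\delta/4$.

Draw $\rho_1,\dots,\rho_R$ independently. Since $\mathrm e^x\le1+(\mathrm e-1)x$ on $[0,1]$, Markov's inequality gives

$$\mathrm{Prob}\Bigl(\sum_iX_f(\rho_i)>\delta R\Bigr)\le\mathrm e^{(\mathrm e-1)\delta R/4-\delta R}\le\mathrm e^{-\delta R/2}.$$

Let $R$ be the least power of two that is at least $2(b+1)N/\delta$. By a union bound, some choice of $\rho_1,\dots,\rho_R$ has $\frac1R\sum_iX_f(\rho_i)\le\delta$ for every one of the functions $f$. Fix such a choice.

The final sampler tosses $\log R\le n+\ell+\log(b+1)+2$ fresh coins to select an index $i$, and then runs $S_{\rho_i}$. The index controls only classical steps, so no further tosses or samples are needed. Both parts of the theorem follow. $\square$

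**Corollary 2** *There is an absolute constant $C$ for which the following holds. Let $\epsilon\le\frac18$, $\delta\le\frac13$, $2^n\ge4\epsilon^{-2}\log\frac1\delta$ and $q\ge C\log\frac1{\epsilon\delta}$. The least number of samples made by a quantum $(\epsilon,\delta)$-sampler that tosses at most $n+q$ coins is*

$$\Theta\left(\frac{\log^2(1/\delta)}{\epsilon^2q}+\frac{\log(1/\delta)}{\epsilon}\right).$$

*This holds both for Boolean functions and for functions into $[0,1]$, and both for Hadamard coins and for arbitrary coins.*

**Proof.** The lower bound is Corollary 1. For the upper bound, choose $C_0\ge1$ so that the sampler of Theorem 3(b) tosses at most $n+C_0(L\ell+\log\log\frac1\epsilon)$ coins. Take $C=2C_0$ and

$$L=\min\left\{\frac1\epsilon,\ \frac{q}{2C_0\ell}\right\}.$$

Then $L\ge1$, the sampler tosses at most $n+q$ coins, and it makes the stated number of samples. $\square$
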